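# The Decoding Order Decides Whether Iterative Tilting Corrects Its Own Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative tilting moves a generative model toward a rare, high-reward distribution by repeatedly training it on its own reweighted samples. The known guarantee assumes bounded density ratios and weakens with every phase. We determine how accurate a phase has to be for a self-correcting form of the method. For a rapidly mixing target and a model that decodes $D$ blocks in sequence, the worst-case answer is $n^{-\Theta(D)}$, where $n$ is polynomial in the problem size. Masked diffusion, with $D=1$, therefore reaches exponentially rare targets under inverse-polynomial on-policy errors, with no coverage assumption. The same update on a left-to-right model can fail under exponentially small errors, even for independent tokens and an additive reward. For multimodal targets, we characterize when masked diffusion follows the tilt path through a minimum cut in the space of sequences and tilt levels.

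## 1 Introduction

Reward fine-tuning starts from a pretrained law $p^0$ on sequences and a black-box reward $r$. Its goal is the endpoint of the path

$$p^a(x)\propto p^0(x)\,\mathrm e^{ar(x)},\qquad 0\le a\le A. \tag{1}$$

Typical samples of $p^A$ can be exponentially unlikely under $p^0$. Iterative tilting responds by following (1) in short phases, each trained on samples from the preceding model (Potaptchik et al., 2025; Pachebat et al., 2025; Chen et al., 2026).

Iterative Value-Guided Tilting (IVT; Anonymous, 2026) applies this idea to discrete diffusion. Its Theorem 5.1 bounds the KL error after $J$ phases by $\widetilde C_J\,\varepsilon^{2^{-J}}$, where $\varepsilon$ is the per-phase error. The bound assumes uniform control of density ratios between exact and learned models. It leaves open the question behind the method: can on-policy training of moderate accuracy reach an exponentially rare target?

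The obstacle is that a model may neglect a region while it is rare, and that region may later carry the target. We study whether the training loop recovers such regions. We add two familiar ingredients to IVT: a weak pull toward the current target, and a floor on token probabilities. Recovery then turns out to depend on the order in which tokens are decoded.

We prove three results.

- **Convergence without coverage.** With $D$ blocks and a rapidly mixing target, the final total variation error is at most $3/n+n^{17D}\varepsilon$, from any initialization. The bound does not grow with the number of phases (Theorem 5.1).
- **A matching obstruction.** Errors of size $n^{1-D/30}$ can cause almost total failure (Theorem 5.2). This separates masked diffusion from autoregression exponentially. On sequences of length $L$, a mixture of $L$ decoding orders can tolerate inverse-polynomial errors, and no mixture of $o(L)$ orders can.
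- **A criterion for multimodal paths.** When adjacent sequences have comparable probabilities, masked diffusion follows the path under inverse-polynomial errors exactly when a certain minimum cut is inverse-polynomial (Theorem 5.3).

**Notation.** Sequences lie in $\mathsf X=[K]^L$, with $K\ge2$. We write $x^S$ for the tokens at positions $S$, and $x^{-\ell}$ for all tokens but the $\ell$-th. The mean of $f$ under $p$ is $p(f)$, and $\operatorname{osc}f=\max f-\min f$. Two sequences are adjacent if they differ in one position. The letter $C$ denotes universal constants that may change between occurrences.

## 2 Preliminaries on decoding orders

A denoiser $\mathbf d$ assigns a law $\mathbf d^\ell(\cdot\mid x^S)$ to each masked position $\ell\notin S$. We write $\mathbf d[q]$ for the exact conditionals of a positive law $q$. Decoding in the order $\sigma$ produces

$$q_\sigma(x)=\prod_{k=1}^L\mathbf d^{\sigma_k}(x^{\sigma_k}\mid x^{\sigma_{<k}}).$$

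A learned denoiser need not give the same law in different orders.

A *decoder* is a distribution over orders. A rollout draws $\sigma$ from the decoder and then $X\sim q_\sigma$, so $X$ has law $q=\mathbb E_\sigma q_\sigma$.

A *$D$-block decoder* partitions the positions into $D$ blocks and decodes these in a fixed sequence. The orders inside the blocks are independent, and the last position of each is uniform in its block. The case $D=1$ includes masked diffusion and a uniformly random cyclic shift. The case $D=L$ is autoregression. Intermediate values include block diffusion (Arriola et al., 2025).

Throughout, $n$ is an integer, larger than a universal constant, such that

$$n\ge(LK)^2,\qquad 0\le Ar\le n,\qquad \min_xp^0(x)\ge\mathrm e^{-n}. \tag{2}$$

The ratio $p^A/p^0$ may be exponentially large in $n$. We assume that $p^0(x)$ can be evaluated, which takes $L$ calls to its denoiser.

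## 3 Anchored iterative tilting

**A local step with an anchor.** Let $J\ge2n$, $\delta=A/J$ and $a_j=j\delta$. Set $\beta=n^{-2}$ and $\rho=n^{-4}$. A rollout of the current denoiser $\mathbf d_j$ receives the label

$$\omega_j(\sigma,x)=\mathrm e^{\delta r(x)}\left(\frac{p^0(x)\mathrm e^{a_jr(x)}}{q_{j,\sigma}(x)}\right)^{\beta}.$$

The first factor is the IVT label. The second, which we call the *anchor*, is the proximal weight of Guo et al. (2025). It needs the model's likelihood only in the order that was sampled. Reweighting the rollouts gives the teacher law

$$\widetilde q_j(x)\propto\mathrm e^{\delta r(x)}\,p^{a_j}(x)^\beta\;\mathbb E_\sigma\big[q_{j,\sigma}(x)^{1-\beta}\big]. \tag{3}$$

**The floor.** A denoiser is *floored* if all its token probabilities are at least $\rho$. For a law $\pi$ on $[K]$, put

$$(\Pi\pi)(y)=\max\{\rho,\,c\,\pi(y)\},$$

where $c\in[1-K\rho,1]$ makes the sum equal to one. The map $\Pi$ acts on a denoiser row by row.

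All our models are floored. Hence (2) gives $|\log\omega_j|\le1$ and $\mathrm e^{-2}\le\widetilde q_j/q_j\le\mathrm e^2$.

> **Algorithm 1: Anchored iterative tilting**
>
> Start from a floored denoiser $\mathbf d_0$. For $j=0,\dots,J-1$:
> 1. Draw rollouts from $\mathbf d_j$ and compute their labels $\omega_j$.
> 2. Mask the sampled sequences along fresh orders drawn from the decoder.
> 3. On these masked sequences, fit a floored $\mathbf d_{j+1}$ to $\Pi\mathbf d[\widetilde q_j]$.

The algorithm evaluates the reward only on the model's own samples and runs no Markov chain.

## 4 Learning a single phase

We measure the fit of a denoiser $\mathbf d$ to a teacher $\widetilde q$, on samples from $q$, by

$$\operatorname{err}(\mathbf d;\widetilde q,q)=\mathbb E\sum_{k=1}^L\mathrm{TV}\Big(\Pi\mathbf d[\widetilde q]^{\sigma_k}(\cdot\mid X^{\sigma_{<k}}),\ \mathbf d^{\sigma_k}(\cdot\mid X^{\sigma_{<k}})\Big).$$

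Here $X\sim q$ and $\sigma$ is an independent order. For masked diffusion, this weights the masked states as in the IVT hypotheses.

**Through a soft value.** Bayes' rule gives

$$\mathbf d[\widetilde q_j]^\ell(y\mid x^S)\propto\mathbf d[q_j]^\ell(y\mid x^S)\;\mathbb E[\omega_j\mid X^S=x^S,X^\ell=y].$$

When $\beta=0$ and $\mathbf d_j=\mathbf d[q_j]$, this is the IVT teacher. In general, one can fit a critic $h$ at each masked state with the loss $\sum_y\mathbf d_j^\ell(y)\mathrm e^{h(y)}-\omega_jh(X^\ell)$. At the population minimizer, $\mathbf d_j\mathrm e^h$ is proportional to $\mathbf d[\widetilde q_j]$. The map $\Pi$ does not increase total variation (Section B.1), so critic and distillation errors add in $\operatorname{err}$.

**Through cross-entropy.** One can also minimize

$$\mathrm L_j(\mathbf d)=-\mathbb E\Big[\omega_j(\sigma,X)\sum_k\log\mathbf d^{\sigma'_k}(X^{\sigma'_k}\mid X^{\sigma'_{<k}})\Big],$$

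where $(\sigma,X)$ is a rollout and $\sigma'$ is a fresh order.

**Lemma 4.1.** *The denoiser $\Pi\mathbf d[\widetilde q_j]$ minimizes $\mathrm L_j$ among floored denoisers. If a floored $\mathbf d$ has excess loss $\Delta$, then $\operatorname{err}(\mathbf d;\widetilde q_j,q_j)\le C\sqrt{L\Delta}$.*

The proof is in Section B.1. Each phase is thus a supervised problem whose loss is bounded by $CL\log n$.

## 5 Convergence along the tilt path

**Approximation assumptions.** A *run* is any sequence of floored denoisers $\mathbf d_0,\dots,\mathbf d_J$.

**H1** (Initial accuracy). $\operatorname{err}(\mathbf d_0;p^0,p^0)\le\varepsilon$.

**H2** (Per-phase fit). $\operatorname{err}(\mathbf d_{j+1};\widetilde q_j,q_j)\le\varepsilon$ for every $j<J$.

A run satisfying both is *$\varepsilon$-accurate*. Its errors may otherwise be arbitrary. A $0$-accurate run always exists.

**H3** (Mixing of the target). For $0\le s<D$, let $p$ be $p^A$ conditioned on any values of the first $s$ blocks. Then for every $f$,

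$$\operatorname{Var}_pf\le n\sum_\ell\mathbb E_p\operatorname{Var}_p(f\mid X^{-\ell}). \tag{4}$$

For masked diffusion, H3 only asks that Glauber dynamics for $p^A$ have an inverse-polynomial spectral gap.

**The cost of sequential blocks.**

**Theorem 5.1.** *Consider a $D$-block decoder, assume H2 and H3, and let $J\ge n^{8D+6}$. For every floored initialization,*

$$\mathrm{TV}(q_J,p^A)\le\frac3n+n^{17D}\varepsilon .$$

The proof is in Section B.2. The anchor multiplies the mass of underweighted sequences. The floor on the last token of a block gives some mass to their neighbours, which the anchor then multiplies in turn. Before this can help in an earlier block, all later blocks must be learned in the new context. This recursion costs a polynomial factor per block.

That cost is necessary. Say that a group of positions is *completed* when its last member is decoded.

**Theorem 5.2.** *(i) Consider any decoder. Suppose that $D\ge6$ disjoint nonempty groups are completed in a prescribed sequence with probability at least $1-\alpha$. There is an instance satisfying (2) with the following properties.*

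- *Inequality (4) holds for every $p^a$, under every conditioning on tokens.*
- *For every $J\ge2n$, some $n(\alpha+n^{-D/30})$-accurate run has*
$$\mathrm{TV}(q_J,p^A)\ge1-\alpha-2n^{-D/60}.$$

*For a $D$-block decoder, one can take $\alpha=0$, independent tokens and an additive reward.*

*(ii) If the anchor is removed, so that $\beta=0$, the same conclusions hold for every decoder with $\alpha=0$ and $D=L\ge6$.*

The proof is in Section B.3. The failing model in (i) underweights high-reward prefixes and then chooses later tokens that cancel the discrepancy in likelihood. Outside an event of probability $\alpha+n^{-D/30}$, all its rollouts have exactly the same importance weight. The anchor therefore finds nothing to correct.

**Multimodal paths.** We now drop H3. Let $\mu_k=p^{kA/n}$ for $0\le k\le n$. For a positive law $p$, define

$$P_\ell f=\mathbb E_p[f\mid X^{-\ell}],\qquad P=\frac1L\sum_\ell P_\ell,\qquad\partial_pH=p(\mathbf 1_H\,P\mathbf 1_{H^c}).$$

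A *cut* is a sequence of sets $H_0=\varnothing,H_1,\dots,H_i\subseteq\mathsf X$ with $i\le n$. Its cost is

$$\sum_{k=1}^i\Big(\mu_k(H_k\setminus H_{k-1})+\partial_{\mu_k}H_k\Big).$$

One can read $H_k$ as the region missing from the model at level $k$. The cut pays for mass when it goes missing, and for the boundary while it stays missing. Let $\Phi(\eta)$ be the least cost of a cut with $\mu_i(H_i)\ge\eta$.

**Theorem 5.3.** *Consider a one-block decoder. Let $1/n\le\eta\le1/4$, and let $J\ge n^3$ be a multiple of $n$. There is a universal constant $C_0$ for which the following hold.*

*(i) If $C_0(J\varepsilon+n^9/J)<\min\{\eta,\Phi(\eta)\}$, every $\varepsilon$-accurate run has $\max_j\mathrm{TV}(q_j,p^{a_j})\le C_0\eta$.*

*(ii) Suppose that $p^a(x)\le n\,p^a(x')$ for all $a$ and all adjacent $x,x'$. If $\Phi(\eta)\le n^{-4}$, some $n^3\Phi(\eta)$-accurate run has $\max_j\mathrm{TV}(q_j,p^{a_j})\ge\eta/2$.*

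The proof is in Section B.4. Consider a family of instances that satisfy the ratio condition in (ii). Polynomial values of $J$ and $1/\varepsilon$ keep all runs within every fixed tolerance of the path if and only if $\Phi(\eta)\ge n^{-O(1)}$ for every fixed $\eta$.

## 6 Consequences

### 6.1 Decoders

The table summarizes Theorems 5.1 and 5.2 for rapidly mixing targets.

| Decoder | $\varepsilon$ that guarantees error $4/n$ | $\varepsilon$ at which a run can fail |
|---|---|---|
| Masked diffusion, or $L$ cyclic shifts | $n^{-18}$ | |
| $D$ blocks | $n^{-17D-1}$ | $n^{1-D/30}$ |
| Left to right | $n^{-17L-1}$ | $n^{1-L/30}$ |
| Any mixture of $k\le L/6$ orders | | $n^{1-\lfloor L/k\rfloor/30}$ |
| Any decoder, without the anchor | | $n^{1-L/30}$ |

For the fourth row, form a group from the last positions of the $k$ orders, delete these positions, and repeat. This gives at least $\lfloor L/k\rfloor$ groups. Every order completes them in the reverse of the sequence in which they were formed.

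### 6.2 Coverage of modes

**Corollary 6.1.** *Partition $\mathsf X$ into sets $M$, called modes, and let $0<h\le1$. Suppose that for every mode $M$, every $H\subseteq M$ and all $k\le i$,*

$$\mu_k(\mathbf 1_H\,P\mathbf 1_{M\setminus H})\ge h\min\{\mu_k(H),\mu_k(M\setminus H)\},\qquad\mu_i(M)\le\Gamma\mu_k(M),$$

*where $P$ is the kernel of $\mu_k$. Then $\Phi(\eta)\ge h\eta/(8\Gamma)$.*

The proof is in Section B.5. The number of modes is unrestricted, and the barriers between them may be exponentially high. When each mode mixes internally, only the mode weights need to be covered along the path.

### 6.3 Scope

These are worst-case statements about error propagation, and the exponents are not optimized. They do not show that a given network attains H2, or that gradient descent finds the failing runs.

Under H3, Glauber dynamics also samples $p^A$ in polynomial time. The new content concerns what the on-policy training loop achieves by itself. Likewise, Theorem 5.2 does not apply to methods that edit samples before scoring them. We do not treat confidence-based orders or the decoding of several tokens at once.

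## References

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Anonymous. Iterative value-guided tilting for fine-tuning discrete diffusion models. arXiv:2612.17203, 2026. We refer to the version submitted to ICLR 2027.

Aronson, D. and Weinberger, H. Multidimensional nonlinear diffusion arising in population genetics. *Advances in Mathematics*, 1978.

Arriola, M. et al. Block diffusion: Interpolating between autoregressive and diffusion language models. *ICLR*, 2025.

Chen, Y., Wang, S., Potaptchik, P., Kim, J., and Albergo, M. Discrete tilt matching. arXiv:2604.18739, 2026.

Foster, D., Mhammedi, Z., and Rohatgi, D. Is a good foundation necessary for efficient reinforcement learning? *COLT*, 2025.

Guo, W., Choi, J., Zhu, Y., Tao, M., and Chen, Y. Proximal diffusion neural sampler. arXiv:2510.03824, 2025.

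Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

Mousavi-Hosseini, A. and Erdogdu, M. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

Ni, Z. et al. The flexibility trap: Rethinking the value of arbitrary order in diffusion language models. arXiv:2601.15165, 2026.

Pachebat, J., Conforti, G., Durmus, A., and Janati, Y. Iterative tilting for diffusion fine-tuning. arXiv:2512.03234, 2025.

Potaptchik, P., Lee, C.-K., and Albergo, M. Tilt matching for scalable sampling and fine-tuning. arXiv:2512.21829, 2025.

Siegmund, D. Importance sampling in the Monte Carlo study of sequential tests. *Annals of Statistics*, 1976.

Woodard, D., Schmidler, S., and Huber, M. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Annals of Applied Probability*, 2009.

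## A Background and related work

### A.1 Comparison with the closest results

We take the setting and the form of the on-policy hypotheses from IVT. Its theorem concerns a fixed number of phases as the errors vanish. Theorem 5.2(ii) shows that the unanchored update has no polynomial stability bound under on-policy hypotheses alone.

Chen et al. (2026) use a weighted cross-entropy and match its masking pattern to a semi-autoregressive decoder, as we do. Their KL bound concerns one step whose training samples follow the exact current tilt.

Guo et al. (2025) use the geometric update behind (3) and prove convergence when every subproblem is solved exactly. Our results analyze that type of update under errors, where decoders that are equivalent in the exact case become exponentially different.

### A.2 Broader related work

Policy-gradient guarantees with function approximation usually involve a distribution mismatch coefficient (Agarwal et al., 2021). Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) establish coverage barriers for post-training. They reduce the requirement to the token level through linear value structure or process rewards. We allow arbitrary approximators and outcome rewards, and assume mixing instead.

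Isoperimetry governs the statistical efficiency of score matching and pseudolikelihood on target samples (Koehler et al., 2023). The condition on mode weights in Corollary 6.1 is modelled on the tempering analysis of Woodard et al. (2009). The growth argument resembles the hair-trigger effect for reaction–diffusion equations (Aronson and Weinberger, 1978). The lower bound uses the classical change of measure for a random walk conditioned to hit a level (Siegmund, 1976).

Ni et al. (2026) find empirically that confidence-based ordering can hinder exploration. Our orders are independent of the tokens, so that finding concerns a different regime.

## B Proofs

Set $\gamma=n^{-3}$ and $\theta_*=\mathrm e^{-2/n}$. We use $LK\rho\le n^{-7/2}$ and $\rho^L\ge\mathrm e^{-n}$ without further comment.

### B.1 Proof of Lemma 4.1 and one-step estimates

*Proof of Lemma 4.1.* Fix a row $\pi$ of $\mathbf d[\widetilde q_j]$ and a floored law $\pi'$. Write $\Pi\pi=c\pi+\zeta$. Then $\zeta\ge0$, and $\zeta$ is supported where $\Pi\pi=\rho\le\pi'$. Therefore

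$$c\sum_y\pi\log\frac{\Pi\pi}{\pi'}=\mathrm{KL}(\Pi\pi\|\pi')+\sum_y\zeta\log\frac{\pi'}{\rho}\ge\mathrm{KL}(\Pi\pi\|\pi').$$

Since $c\le1$, the excess cross-entropy of the row is at least this KL divergence. The loss $\mathrm L_j$ is $\mathbb E\omega_j\ge\mathrm e^{-1}$ times the expected sum of row cross-entropies under $\widetilde q_j$. Pinsker's inequality, Cauchy–Schwarz and $q_j\le\mathrm e^2\widetilde q_j$ finish the proof. ∎

**Lemma B.1.** *Let $q,\widetilde q$ be positive laws with $\mathrm e^{-4}\le\widetilde q/q\le\mathrm e^4$.*

*(a) If $\mathbf d'$ generates the laws $q'_\sigma$, then*
$$\mathbb E_\sigma\sum_x\big((1-LK\rho)\widetilde q(x)-q'_\sigma(x)\big)_+\le C\operatorname{err}(\mathbf d';\widetilde q,q).$$

*(b) For every positive law $\widehat q$, we have $\operatorname{err}(\Pi\mathbf d[\widehat q];\widetilde q,q)\le CL\,\mathrm{TV}(\widetilde q,\widehat q)$.*

*Proof.* (a) Nonnegative numbers satisfy
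$$\Big(\prod_k s_k-\prod_k t_k\Big)_+\le\sum_k(s_k-t_k)_+\prod_{i\ne k}s_i.$$
Take $s_k$ to be the factors of $(1-K\rho)\mathbf d[\widetilde q]$ along $\sigma$, and $t_k$ those of $\mathbf d'$. Each $s_k$ is at most the corresponding factor of both $\mathbf d[\widetilde q]$ and $\Pi\mathbf d[\widetilde q]$. Summing over $x$ and averaging over $\sigma$ gives the bound $\operatorname{err}(\mathbf d';\widetilde q,\widetilde q)$. Now change the measure to $q$.

(b) Suppose $\pi,\pi'$ have normalizing constants $c\le c'$. Then
$$\mathrm{TV}(\Pi\pi,\Pi\pi')\le\sum_y(c\pi-c'\pi')_+\le\mathrm{TV}(\pi,\pi').$$
For fixed $S$ and $\ell$, the conditionals of $\widetilde q$ and $\widehat q$ are at mean distance at most $2\,\mathrm{TV}(\widetilde q,\widehat q)$ under $\widetilde q$. Sum over the $L$ steps and change the measure. ∎

**Lemma B.2 (Growth).** *Consider one phase with current laws $q_\sigma$, teacher $\widetilde q$, new laws $q'_\sigma$ and fit error $\varepsilon'$, where $\mathrm e^{-4}\le\widetilde q/q\le\mathrm e^4$. Let $p,p'$ be positive laws with $|\log(p'/p)|\le n^{-4}$, and put $w_\sigma=q_\sigma/p$. Suppose that*

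$$\widetilde q\propto\mathrm e^b\,p\;\mathbb E_\sigma w_\sigma^{1-\beta},\qquad\operatorname{osc}b\le n^{-4}.$$

*Let $Z=\mathbb E_\sigma p(w_\sigma^{1-\beta})$, so that $Z\le1$, and let $0<\theta'\le\theta\le\theta_*Z^{-1/\beta}$. Define*

$$v=\mathbb E_\sigma\min\{w_\sigma/\theta,1\},\qquad v'_\sigma=\min\{q'_\sigma/(\theta'p'),1\}.$$

*There are functions $\xi_\sigma\ge0$ such that*

$$v'_\sigma\ge\min\{(1+\gamma)v,1\}-\xi_\sigma,\qquad\mathbb E_\sigma p(\xi_\sigma)\le C\varepsilon'/\theta. \tag{5}$$

*Proof.* We have $w^{1-\beta}\ge\theta^{1-\beta}\min\{w/\theta,1\}$ and $\theta^{-\beta}/Z\ge\theta_*^{-\beta}=\mathrm e^{2\gamma}$. Hence
$$\frac{\widetilde q}{\theta p'}\ge\mathrm e^{2\gamma-2n^{-4}}v.$$
Also $(1-LK\rho)\mathrm e^{2\gamma-2n^{-4}}\ge1+\gamma$. Take $\xi_\sigma=((1-LK\rho)\widetilde q-q'_\sigma)_+/(\theta p')$, use $\theta'\le\theta$, and apply Lemma B.1(a). ∎

### B.2 Proof of Theorem 5.1

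Let $t$ be the least integer with $(1+\gamma)^t\ge4/\rho$. Then $t<n^4$. Define $T_0=0$ and $T_s=n^4(T_{s-1}+t+1)$, so that $T_s\le n^{8s}$. Only the last $T_D$ phases will be used.

**Conditional processes.** A *context* $c$ gives the values of the first $D-s$ blocks. Write $p$, $q_{j,\sigma}$ and $\widetilde q_j$ for the target $p^A$, the model and the teacher conditioned on $c$. Put $w_{j,\sigma}=q_{j,\sigma}/p$. By (2), $\mathrm e^{-n}\le w_{j,\sigma}\le\mathrm e^{2n}$.

The orders of different blocks are independent, so the expectation in (3) factorizes over blocks. Thus

$$\widetilde q_j\propto\mathrm e^{b_j}\,p\;\mathbb E_\sigma w_{j,\sigma}^{1-\beta},\qquad b_j=\big(\delta-\beta(A-a_j)\big)r.$$

During the last $T_D$ phases, $\operatorname{osc}b_j\le n(1+T_D)/J\le n^{-4}$. So Lemma B.2 applies in every context, with $p'=p$.

Let $\varepsilon_j(c)$ be the fit error on the remaining positions, conditional on $c$. If $u$ ranges over the values of the next block, then

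$$\sum_uq_j(u\mid c)\,\varepsilon_j(c,u)\le\varepsilon_j(c). \tag{6}$$

**Claim.** *Fix a context with $s$ blocks remaining and an interval $[i,i+T_s]\subseteq[J-T_D,J]$. Put $\mathcal E=\mathrm e^{-n}+\sum_{i\le j<i+T_s}\varepsilon_j(c)$. Then*

$$1-\mathbb E_\sigma\,p\big(\min\{w_{i+T_s,\sigma}/\theta_*,1\}\big)\le n^{9s}\mathcal E. \tag{7}$$

We argue by induction. For $s=0$ the left side is zero. Let $s\ge1$. We may assume $n^{9s}\mathcal E\le1$.

**Step 1: a nearly increasing volume.** For $j$ in the interval, define

$$Z_j=\mathbb E_\sigma p(w_{j,\sigma}^{1-\beta}),\qquad\theta_j=\theta_*\min_{i\le j'\le j}Z_{j'}^{-1/\beta},$$
$$v_{j,\sigma}=\min\{w_{j,\sigma}/\theta_j,1\},\qquad v_j=\mathbb E_\sigma v_{j,\sigma},\qquad V_j=p(v_j).$$

The levels $\theta_j$ are nonincreasing and lie in $[\theta_*,\mathrm e^{2n}]$. Inequality (5) holds at each phase, with errors that we call $\xi_{j,\sigma}$. We show that

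$$\theta_jV_j\ge\beta/20. \tag{8}$$

Let $j'\le j$ attain the minimum defining $\theta_j$, so that $\theta_{j'}=\theta_j$. For a rollout at time $j'$, put $Y=Z_{j'}^{1/\beta}w_{j',\sigma}(X)$. Then $\mathbb EY^{-\beta}=1$ and $Y^{-\beta}\le2$. Consequently
$$\mathbb P(Y\le\mathrm e)\ge(1-\mathrm e^{-\beta})\,\mathbb P(Y>\mathrm e),$$
which gives $\mathbb P(Y\le\mathrm e)\ge\beta/3$. It follows that
$$\theta_{j'}V_{j'}=\mathbb E\min\{1,\theta_*/Y\}\ge\beta/10.$$
By (5), $V_j\ge V_{j'}-C\mathcal E/\theta_j$. Since $\mathcal E\le n^{-9}$, this proves (8).

Divide the interval into $n^4$ stretches of equal length. Consider one stretch $[j_0,j_2]$, and put $j_1=j_0+1+T_{s-1}$, so that $j_2=j_1+t$. Write $\theta=\theta_{j_2}$.

**Step 2: the floor keeps neighbouring contexts in the training data.** Split the remaining tokens as $(u,z)$, where $u$ is the next block. Put $Mf(u)=\mathbb E_p[f\mid u]$ and $g=Mv_{j_0}$. In this step, $P_\ell$ refers to the marginal of $p$ on $u$, and $P$ averages over the positions of that block.

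Iterating (5) gives $v_{j,\sigma}\ge v_{j_0}-\Xi_\sigma$ for $j_0<j\le j_2$, where

$$\Xi_\sigma=\sum_{j_0\le j<j_2}\big(\xi_{j,\sigma}+\mathbb E_{\sigma'}\xi_{j,\sigma'}\big),\qquad\mathbb E_\sigma p(\Xi_\sigma)\le C\mathcal E/\theta.$$

Let $f_{j,\sigma}(u)=\min\{q_{j,\sigma}(u)/(\theta_jp(u)),1\}$. By concavity, $f_{j,\sigma}\ge Mv_{j,\sigma}\ge g-M\Xi_\sigma$.

Let $\ell=\ell(\sigma)$ be the last position of the block. The floor gives
$$\frac{q_{j,\sigma}(u)}{p(u)}\ge\rho\,\frac{q_{j,\sigma}(u^{-\ell})}{p(u^{-\ell})}.$$
Hence $f_{j,\sigma}\ge\rho P_\ell f_{j,\sigma}$, and so $f_{j,\sigma}\ge\frac\rho2(I+P_\ell)f_{j,\sigma}$.

Since $\ell(\sigma)$ is uniform, averaging over $\sigma$ shows that for all $j_0<j\le j_2$,

$$\mathbb E_\sigma f_{j,\sigma}\ge\frac\rho2\,\chi,\qquad q_j(u)\ge\frac{\rho\theta}2\,p(u)\chi(u). \tag{9}$$

Here $\chi$ does not depend on $j$:

$$\chi=\Big(\min\{g+Pg,1\}-\mathbb E_\sigma(I+P_{\ell(\sigma)})M\Xi_\sigma\Big)_+\in[0,1].$$

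We next bound $p(\chi)$ from below. Conditioning on $z$ can only reduce expected conditional variances, so H3 gives $p(g(I-P)g)\ge\operatorname{Var}_p(g)/n^2$. Therefore

$$p\big((1-g)Pg\big)=p(g-g^2)+p\big(g(I-P)g\big)\ge V_{j_0}(1-V_{j_0})/n^2.$$

Using $\min\{g+Pg,1\}\ge g+(1-g)Pg$, we obtain

$$p(\chi)\ge V_{j_0}+V_{j_0}(1-V_{j_0})/n^2-C\mathcal E/\theta. \tag{10}$$

**Step 3: the later blocks are learned in these contexts.** Put $\mathcal E'(u)=\mathrm e^{-n}+\sum_{j_0<j<j_1}\varepsilon_j(c,u)$. By (6) and (9), $p(\chi\mathcal E')\le2\mathcal E/(\rho\theta)$. Define

$$G(u,z)=\mathbb E_\sigma\min\Big\{\frac{q_{j_1,\sigma}(z\mid u)}{\theta_*\,p(z\mid u)},1\Big\}.$$

The induction hypothesis on $[j_0+1,j_1]$ gives $1-MG\le n^{9(s-1)}\mathcal E'$. Thus

$$p(\chi G)\ge p(\chi)-2n^{9(s-1)}\mathcal E/(\rho\theta). \tag{11}$$

Independence of the block orders and (9) also give
$$v_{j_1}\ge\theta_*\,(\mathbb E_\sigma f_{j_1,\sigma})\,G\ge\frac\rho4\,\chi G.$$

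**Step 4: the anchor amplifies the new mass.** The map $y\mapsto\min\{(1+\gamma)y,1\}$ is nondecreasing and $(1+\gamma)$-Lipschitz. Moreover $4/\rho\le(1+\gamma)^t\le8/\rho$ and $\chi G\le1$. Applying (5) for $t$ phases gives

$$v_{j_2}\ge\chi G-\frac8\rho\sum_{j_1\le j<j_2}\mathbb E_\sigma\xi_{j,\sigma}.$$

Integrate this inequality and insert (10) and (11). By (8), $1/\theta\le20V_{j_2}/\beta$. We obtain

$$V_{j_2}\ge F(V_{j_0}),\qquad F(y)=\frac{y+y(1-y)/n^2}{1+\kappa},\qquad\kappa=Cn^{9s-3}\mathcal E\le Cn^{-3}.$$

The function $F$ is increasing on $[0,1]$. It satisfies

$$F(y)\ge\Big(1+\frac1{4n^2}\Big)y\quad\text{for }y\le\tfrac12,$$
$$1-F(y)\le\Big(1-\frac1{2n^2}\Big)(1-y)+\kappa\quad\text{for }y\ge\tfrac12.$$

By (8), $V_i\ge\mathrm e^{-3n}$. So the volume passes $1/2$ within $Cn^3$ stretches and remains above it at the end of every later stretch. After all $n^4$ stretches,

$$1-V_{i+T_s}\le\mathrm e^{-n}+2n^2\kappa\le n^{9s}\mathcal E.$$

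Since $\theta_{i+T_s}\ge\theta_*$, this proves (7).

**Conclusion.** Apply (7) to the empty context. Then

$$\mathrm{TV}(q_J,p^A)\le1-\theta_*+n^{9D}\big(\mathrm e^{-n}+n^{8D}\varepsilon\big)\le\frac3n+n^{17D}\varepsilon,$$

where the last step uses $D\le\sqrt n$. ∎

### B.3 Proof of Theorem 5.2

**The instance.** Let $m=2\lfloor D/6\rfloor$, so that $m\ge D/6$ and $3m\le D$. Put $\lambda=n^{-1/2}$. Number the groups in their prescribed sequence, and call an order *good* if it completes them in that sequence.

For $s\le3m$, let $b_s(x)$ be one if the tokens of group $s$ sum to zero modulo $K$, and zero otherwise. The *lift* of a law on $\{0,1\}^{3m}$ draws the bits from that law and then draws $x$ uniformly among sequences with those bits.

Let $p^0$ be the lift of independent bits, each with odds $\mathbb P(1)/\mathbb P(0)=\lambda$. Take $r=b_1+\dots+b_m$ and $A=\log n$. Then (2) holds. Under $p^a$, the first $m$ bits have odds $\lambda\mathrm e^a\in[\lambda,1/\lambda]$.

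The law $p^a$ is a product over these groups and the unused positions. Within each factor, all probabilities are within a ratio $K/\lambda\le n$. Both properties survive conditioning on tokens.

The uniform law satisfies (4) with constant one, by the Efron–Stein inequality. Each variance term in (4) is a minimum of mean squared errors, so a change of density within a ratio $n$ costs at most a factor $n$. Thus every factor satisfies (4), and Efron–Stein across the factors proves (4) for the product.

For a $D$-block decoder, take one position from each block as the groups. Then $\alpha=0$, the tokens are independent and $r$ is additive.

**The models.** Define a *debt* by $\Delta_m=(2r-m)_+$ and, for $m<s\le3m$,

$$\Delta_s=\begin{cases}\Delta_{s-1}+1-2b_s&\text{if }\Delta_{s-1}>0,\\0&\text{otherwise.}\end{cases}$$

Put

$$\widehat q^{\,a}\propto p^a\lambda^{\Delta_{3m}},\qquad\mathbf d_j=\Pi\mathbf d[\widehat q^{\,a_j}].$$

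Under $p^a$, the sequence $(\lambda^{\Delta_s})_{s\ge m}$ is a martingale, because
$$\frac{\lambda}{1+\lambda}\,\lambda^{-1}+\frac1{1+\lambda}\,\lambda=1.$$
So under $\widehat q^{\,a}$, the first $m$ bits follow their $p^a$-law reweighted by $\lambda^{\Delta_m}$. Each later bit has odds $1/\lambda$ while the debt is positive, and odds $\lambda$ otherwise.

Flipping one of the first $m$ bits changes their joint probability by a factor of at most $\lambda^{-3}$. Hence each value of each bit has probability at least $\lambda^3/2$ given the preceding bits.

In a lift, the revealed tokens of incomplete groups are uniform and independent of the bits. Along a good order, a token is therefore uniform unless it completes a group, and in that case it reveals the next bit. All token probabilities are at least $\lambda^3/(2K)\ge\rho$. Thus $\Pi$ has no effect along a good order, and $q_{j,\sigma}=\widehat q^{\,a_j}$ for every good $\sigma$.

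**The run is accurate.** If $\Delta_{3m}>0$, then more than $m/2$ of the last $2m$ bits were zeros drawn while the debt was positive. Consequently

$$\widehat q^{\,a}(\Delta_{3m}>0)\le4^m\lambda^{m/2}\le n^{-D/30}.$$

Consider the event that $\sigma$ is good and $\Delta_{3m}=0$. On it, $p^{a_j}/q_{j,\sigma}$ is constant, so $\omega_j$ is a constant multiple of $\mathrm e^{\delta r}$.

Compare two laws of $(\sigma,X)$: the rollout reweighted by $\omega_j$, and an independent pair with $X\sim\widehat q^{\,a_{j+1}}$. They coincide after conditioning on this event. Each gives its complement probability at most $\mathrm e^2(\alpha+n^{-D/30})$. Hence

$$\mathrm{TV}(\widetilde q_j,\widehat q^{\,a_{j+1}})\le C(\alpha+n^{-D/30}).$$

Also $\mathrm{TV}(p^0,\widehat q^{\,0})\le p^0(\Delta_m>0)\le2^m\lambda^{m/2}\le n^{-D/30}$. Lemma B.1(b) and $CL\le n$ now give H1 and H2.

**The run fails.** Under $\widehat q^{\,A}$, the first $m$ bits have probabilities proportional to $\lambda^{|r-m/2|}$. Under $p^A$ they are proportional to $\lambda^{m-r}$. Both normalizing constants are at least one, since $m$ is even. Therefore

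$$\max\big\{\widehat q^{\,A}(r\ge3m/4),\ p^A(r<3m/4)\big\}\le2^m\lambda^{m/4}\le n^{-D/60}.$$

Together with $\mathrm{TV}(q_J,\widehat q^{\,A})\le\alpha$, this proves (i).

For (ii), use singleton groups and the exact denoisers of $q_j\propto p^{a_j}\lambda^{\Delta_m}$. Adjacent sequences have probability ratio at most $K\lambda^{-3}$, so these denoisers are floored at every state. With $\beta=0$ we have $\widetilde q_j=q_{j+1}$, and every phase has zero error. The initial and final estimates are unchanged. ∎

### B.4 Proof of Theorem 5.3

Write $J=nT$ and $p_j=p^{a_j}$. If $|j-j'|\le2T$, then $p_j/p_{j'}\le\mathrm e^2$. Expectations of nonnegative functions, and the boundaries $\partial H$, therefore change by at most a factor $C$ between such times.

**Part (i).** Taking $C_0\ge1$, the hypothesis implies $T\ge n^8$. Define

$$v_{j,\sigma}=\min\{q_{j,\sigma}/(\theta_*p_j),1\},\qquad v_j=\mathbb E_\sigma v_{j,\sigma},\qquad\tau_j=\min\{v_j,1-v_j\}.$$

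Apply Lemma B.2 with $p=p_j$, $p'=p_{j+1}$ and $\theta=\theta'=\theta_*$. After averaging over orders,

$$v_{j+1}\ge v_j+\gamma\tau_j-\xi_j,\qquad p_j(\xi_j)\le C\varepsilon. \tag{12}$$

H1 and Lemma B.1(a) give $p_0(1-v_0)\le C\varepsilon$.

Sum (12) over $(k-1)T\le j<kT$ and use $0\le v_j\le1$. Some time $j_k$ in this range satisfies

$$\mu_k(\tau_{j_k})\le\bar\tau:=\frac{C(1+T\varepsilon)}{\gamma T}.$$

Set $H_k=\{v_{j_k}\le1/2\}$. We bound the cost of this cut.

Fix $k$, abbreviate $j=j_k$, and put $g=\mathbf 1_{H_k^c}$. Since $g$ takes only the values zero and one, $\mathbb E_\sigma|v_{j,\sigma}-g|=\tau_j$. If $\ell$ is last in $\sigma$, the floor gives $v_{j,\sigma}\ge\rho P_\ell v_{j,\sigma}$, as in Step 2 above. Hence

$$p_j(\mathbf 1_{H_k}P_\ell g)\le\frac1\rho\,p_j(\mathbf 1_{H_k}v_{j,\sigma})+p_j(|v_{j,\sigma}-g|)\le\frac2\rho\,p_j(|v_{j,\sigma}-g|).$$

Averaging over $\sigma$ gives $\partial_{\mu_k}H_k\le C\bar\tau/\rho$.

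Next, we have $|\mathbf 1_{H_k}-(1-v_{j_k})|=\tau_{j_k}$. With (12), this gives $\mu_k(H_k\setminus H_{k-1})\le C(\bar\tau+T\varepsilon)$. For $k=1$ we use the bound on $1-v_0$.

The total cost is thus at most $C(J\varepsilon+n^9/J)$. For $C_0$ large enough, this is less than $\Phi(\eta)$. The same is true of every initial segment of the cut, so $\mu_k(H_k)<\eta$ for all $k$.

Finally, let $k=\lfloor j/T\rfloor$. If $k\ge1$, then (12) gives
$$1-v_j\le\mathbf 1_{H_k}+\tau_{j_k}+\sum_{j_k\le i<j}\xi_i.$$
If $k=0$, we start from $v_0$ instead. In both cases $p_j(1-v_j)\le C\eta$. Therefore $\mathrm{TV}(q_j,p_j)\le1-\theta_*+C\eta\le C\eta$.

**Part (ii).** Write $\Phi=\Phi(\eta)$. Take a cheapest cut, stopped at the first $i$ with $\mu_i(H_i)\ge\eta$. Every $H_k$ has $\mu_k(H_k)\le\mathrm e\eta+\Phi<1$, so its complement is nonempty.

Put $k(j)=\lceil j/T\rceil$. Using Hamming distance, define

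$$U_0=0,\qquad U_{j+1}=\max\big\{(1-\beta)U_j,\ 2\log n\cdot\operatorname{dist}(\cdot,H_{k(j+1)}^c)\big\}.$$

Let $q_j\propto p_j\mathrm e^{-U_j}$ and $\mathbf d_j=\mathbf d[q_j]$. Adjacent sequences have $q_j$-ratio at most $n^3$, so $\mathbf d_j$ is floored.

We follow this construction until $\mathrm{TV}(q_j,p_j)\ge\eta/2$, and use phases with zero error afterwards. It remains to show that the construction is accurate and stops by time $iT$.

The teacher is $\widetilde q_j=p_{j+1}\mathrm e^{-(1-\beta)U_j}/\widetilde N_j$, where $\widetilde N_j$ normalizes. Write $k=k(j)$ and $k'=k(j+1)$. The next model is obtained by lowering the teacher's unnormalized mass on $H_{k'}$. Therefore

$$\max\big\{\mathrm{TV}(\widetilde q_j,q_{j+1}),\ q_{j+1}(H_{k'})\big\}\le\widetilde q_j(H_{k'}). \tag{13}$$

Let $B$ be the set of points of $H_k^c$ adjacent to $H_k$. The kernel $P$ moves to any given neighbour with probability at least $1/(LKn)$. Hence $\mu_k(B)\le n^{3/2}\Phi$.

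Assign each point of $H_k$ to a nearest point of $H_k^c$, which lies in $B$. At distance $d$ from $y\in B$ there are at most $(LK)^d$ points. Those assigned to $y$ have mass at most $n^d\mu_k(y)$ and satisfy $\mathrm e^{-(1-\beta)U_j}\le(2/n^2)^d$. Summing over $d$, and adding the mass of $H_{k'}\setminus H_k$, gives

$$\widetilde q_j(H_{k'})\le Cn^{3/2}\Phi/\widetilde N_j. \tag{14}$$

We control the denominator by showing inductively that $R_j=-\log p_j(\mathrm e^{-U_j})$ is at most $6$. We have $q_j/p_j\le\mathrm e^{R_j}$. Before the construction stops,
$$q_j(q_j/p_j>2)\le2\,\mathrm{TV}(q_j,p_j)\le1/2.$$
Thus $\mathrm{KL}(q_j\|p_j)\le1+R_j/2$. Jensen's inequality and $1/T\le\beta$ give

$$-\log\widetilde N_j\le\frac1T+(1-\beta)R_j+\beta\,\mathrm{KL}(q_j\|p_j)\le2\beta+(1-\beta/2)R_j\le6-\beta.$$

By (14), $\widetilde q_j(H_{k'})\le Cn^{3/2}\Phi\le\beta/2$. It follows that $R_{j+1}\le6-\beta-\log(1-\beta/2)\le6$, which closes the induction.

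By (13) and Lemma B.1(b), each fit error is at most $CLn^{3/2}\Phi\le n^3\Phi$. The initial error is zero. If the construction reaches $j=iT$, then $q_j(H_i)\le\beta/2\le\eta/2$ while $p_j(H_i)\ge\eta$, so it stops there. ∎

### B.5 Proof of Corollary 6.1

Fix a cut with $\mu_i(H_i)\ge\eta$ and a mode $M$. Put
$$t_k=\mu_k(H_k\mid M),\qquad c_k=\mu_k(H_k\setminus H_{k-1}\mid M).$$
Then $t_0=0$ and $t_k\le c_k+\mathrm e\,t_{k-1}$.

Some $1\le k\le i$ satisfies $c_k+\min\{t_k,1-t_k\}\ge t_i/8$. If $t_i\le1/2$, take $k=i$. Otherwise, consider the first $k$ with $t_k>1/2$. Either $c_k\ge1/8$, or $1/8\le t_{k-1}\le1/2$ and the index $k-1$ works.

The points and edges inside $M$ therefore contribute at least
$$\frac{h\,\mu_k(M)\,t_i}8\ge\frac{h\,\mu_i(H_i\cap M)}{8\Gamma}$$
to the cost. Summing over the modes proves the corollary. ∎
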